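# Optimal sample sizes for almost-sure quasi-optimal approximation in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many point evaluations are needed to approximate every function of a reproducing kernel Hilbert space (RKHS) in a given $d$-dimensional subspace with a prescribed quasi-optimality factor. For every kernel and every subspace, the minimal sample size equals the infimum of an explicit functional over all reference measures. For each measure, a sequential sampling method meets the corresponding bound almost surely. For eigenspaces with eigenvalues $m^{-2s}$, this replaces the sample size $d^{1+1/(2s)}$ of Hegemann, Nouy and Trunschke by $(c+o(1))d$, where the explicit constant $c$ is best possible. For geometric decay, $d+O(1)$ points suffice. Neither continuous nor subspace-informed volume sampling admits a linear bound in general. Finally, for polynomials in Sobolev spaces on the $D$-dimensional cube, the optimal sample size has order $d$ for $D=1$, $d\log d$ for $D=2$ and $d^{2-2/D}$ for $D\ge3$.

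**AMS subject classifications.** 41A25 · 41A65 · 46E22 · 65D15

## 1 Introduction

The subject of this paper is the cost, counted in function evaluations, of a quasi-optimal approximation in the norm of an RKHS.

Let $\mathcal V$ be a real RKHS on a set $\mathcal X$, with kernel $k$ and norm $\|\cdot\|$, and let $\mathcal V_d\subseteq\mathcal V$ have dimension $d$. The values of $u\in\mathcal V$ on a finite set $\boldsymbol x\subseteq\mathcal X$ determine its orthogonal projection $P_{\boldsymbol x}u$ onto $\mathcal V_{\boldsymbol x}:=\operatorname{span}\{k(x,\cdot):x\in\boldsymbol x\}$. As a substitute for the best approximation $P_du$ in $\mathcal V_d$, Hegemann, Nouy and Trunschke [16] study the estimator and stability constant
$$
P_d^{\boldsymbol x}u:=\operatorname*{arg\,min}_{v\in\mathcal V_d}\|P_{\boldsymbol x}(u-v)\|,
\qquad
\mu(\boldsymbol x):=\max_{0\ne v\in\mathcal V_d}\frac{\|v\|}{\|P_{\boldsymbol x}v\|}.
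$$
They bound the quasi-optimality factor in terms of $\mu(\boldsymbol x)$. When $\mathcal V_d$ is a leading eigenspace of a kernel with eigenvalues $\lambda_m\asymp m^{-2s}$, they show that $n\gtrsim d^{1+1/(2s)}$ volume-sampled points reach a given threshold $\mu_\star>1$.

We treat arbitrary subspaces. For a measure $\nu$ with $\int k(x,x)\,d\nu<\infty$, not necessarily normalised, define $\Sigma$ on $\mathcal V$ by $(\Sigma f,g)=\int fg\,d\nu$. With an isometry $B:\mathbb R^d\to\mathcal V$ onto $\mathcal V_d$, put
$$
N(\nu):=\operatorname{tr}\Sigma(I+\Sigma)^{-1},\qquad
G^\nu:=B^*\Sigma(I+\Sigma)^{-1}B,\qquad
J^\nu:=B^*\Sigma(I+\Sigma)^{-2}B,
$$
and $\mu(\nu):=\lambda_{\min}(G^\nu)^{-1/2}\in(1,\infty]$. For $\mu_\star>\mu(\nu)$, define
$$
\Phi(\nu,\mu_\star):=N(\nu)+\operatorname{tr}\big((G^\nu-\mu_\star^{-2}I)^{-1}J^\nu\big).
$$

**Theorem.** *Let $\mu(\nu)<\mu_\star$. Algorithm 1 draws fewer than $\Phi(\nu,\mu_\star)$ points, and almost surely*
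$$
\|u-P_d^{\boldsymbol x}u\|\le\mu_\star\|u-P_du\|\qquad\text{for all }u\in\mathcal V.
$$
*Moreover, for every $\mathcal V$, $\mathcal V_d$ and $\mu_\star>1$,*
$$
n_\star(\mu_\star):=\min\{|\boldsymbol x|:\mu(\boldsymbol x)<\mu_\star\}
=\inf_{\nu:\ \mu(\nu)<\mu_\star}\Phi(\nu,\mu_\star).
$$

This is Theorem 5. It requires no regularity of $\mathcal V_d$, and passing from the measure to the points costs neither a constant factor nor a logarithm. In the spectral setting of [16], scalar multiples of the given measure already yield the optimal worst-case constant (Theorem 7).

**Theorem.** *Let $\mathcal V_d$ be spanned by the first $d$ eigenfunctions of $\Sigma$, and let $\theta:=\mu_\star^2-1$. If $\lambda_m=m^{-2s}$ with $s>1/2$, then $\mu(\boldsymbol x)\le\mu_\star$ is achieved with $(c(s,\theta)+o(1))d$ points, where*
$$
c(s,\theta):=\inf_{w>1}\left(\int_0^1\frac{w\,dy}{w-y^{2s}}+\int_1^\infty\frac{w\,dy}{w+\theta y^{2s}}\right).\tag{1}
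$$
*No smaller constant works for all kernels with this spectrum, however the points are chosen. If $\lambda_m\asymp\alpha^m$ with $\alpha\in(0,1)$, then $d+O(1)$ points suffice.*

A different sampling method is necessary for this improvement. Proposition 8 shows that the exponent $1+1/(2s)$ is sharp for continuous volume sampling. It also shows that the subspace-informed distribution of [16] can require $d\log d$ points for every reference measure.

The experiments in [16] use univariate polynomials and suggest that $O(d)$ points suffice. Theorem 10 confirms this in one variable and disproves it in all higher dimensions.

**Theorem.** *Let $\mathcal V=H^r([-1,1]^D)$ with an integer $r>D/2$, and let $\mathcal V_d$ consist of the polynomials up to a given total degree. For every fixed $\mu_\star>1$, as $d\to\infty$,*
$$
n_\star(\mu_\star)\asymp
\begin{cases}d,&D=1,\\ d\log d,&D=2,\\ d^{2-2/D},&D\ge3.\end{cases}\tag{2}
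$$

### 1.1 Structure

Section 2 fixes the notation, and Section 3 recalls the exact quasi-optimality factor. Section 4 reduces the control of $\mu$ to an inequality in an auxiliary RKHS. Section 5 presents the sampling method and its guarantees, and Section 6 applies it to subsampling. Section 7 treats polynomials, and Section 8 discusses limitations. The longer estimates are in the appendices.

### 1.2 Related work

**Generalised sampling and the PBDW method.** Berger and Gröchenig [5] proved that $\mu(\boldsymbol x)$ is the exact quasi-optimality factor of $P_d^{\boldsymbol x}$. They also proved that no reconstruction in $\mathcal V_d$ from the same data has a smaller one. The same constant governs the parametrised background data weak (PBDW) method. In that setting, Binev, Cohen, Mula and Nichols [6] select measurements greedily and control $\mu$ through a trace, which can lose a factor $d$.

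**Least squares approximation.** For eigenspaces with algebraic decay, the *order* $n=O(d)$ can already be deduced from Dolbeault, Krieg and Ullrich [12], as can the order in Corollary 6(iii). The best explicit bounds known to us are due to Chkifa, Dolbeault, Krieg and Ullrich [9]. Applied to an eigenspace and its complement, their Corollary 6 gives
$$
\mu(\boldsymbol x)^2-1\le\frac{\big(\lambda_{d+1}^{1/2}+(n^{-1}\sum_{m>d+1}\lambda_m)^{1/2}\big)^2}{\lambda_d\big(1-\sqrt{(d-1)/n}\big)^2}.
$$
For $\lambda_m=m^{-2}$ and $\mu_\star=2$, this asks for about $13.9\,d$ points, whereas the optimal constant satisfies $c(1,3)<1.81$ (take $w=2$). For geometric decay and $n=d+O(1)$, it gives $\mu=O(d)$, whereas we obtain any prescribed $\mu_\star>1$.

**Column selection.** Lemma 4 uses the barrier method of Batson, Spielman and Srivastava [3]. Closely related finite-dimensional bounds were obtained by Cai, Xu and Xu [7], and we claim no novelty for that technique. Our contribution is the auxiliary norm to which it is applied, and the exactness of the outcome. For a target different from the dictionary, [8] gives an additive spectral bound under a restriction on the target and the number of columns. Altschuler et al. [1] give a relative bound in the Frobenius norm, and Corollary 9 is its analogue for the smallest singular value.

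**Relaxed designs and random pivoting.** The matrix $G^\nu$ is an information matrix under artificial white noise, as in the virtual noise approach to experimental design [21]. The operator $\Sigma(I+\Sigma)^{-1}$ is also the mean projection under a determinantal process of mean size $N(\nu)$ [11]. Our proposal distribution is that of randomly pivoted Cholesky [15]. Without an acceptance test, the worst-case interpolation bounds for that method in [2] lose a logarithm.

## 2 Notations

- $\mathcal V$ is separable and consists of measurable functions. Its inner product is $(\cdot,\cdot)$, and $k_x:=k(x,\cdot)$.
- $\mathcal V_{\boldsymbol x}^\perp$ consists of the functions vanishing on $\boldsymbol x$. Thus $\|P_{\boldsymbol x}v\|$ is the least norm of a function agreeing with $v$ on $\boldsymbol x$.
- $G^{\boldsymbol x}:=B^*P_{\boldsymbol x}B$, so that $\mu(\boldsymbol x)^{-2}=\lambda_{\min}(G^{\boldsymbol x})$.
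- $\beta:=\mu_\star^{-2}$ and $\theta:=\mu_\star^2-1$.
- $\Sigma=\int k_x\otimes k_x\,d\nu$ is trace class. Its positive eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$.
- $\preceq$ is the Loewner order. Sampling from a finite measure means sampling from its normalisation.

## 3 Exact evaluations

The following facts are known [5]. We include the short proof.

**Lemma 1.** *The bound $\mu(\boldsymbol x)\le\mu_\star$ holds if and only if*
$$
\|P_de\|^2\le\theta\,\|(I-P_d)e\|^2\qquad\text{for all }e\in\mathcal V_{\boldsymbol x}^\perp.\tag{3}
$$
*If $\mu(\boldsymbol x)<\infty$, then $\|u-P_d^{\boldsymbol x}u\|\le\mu(\boldsymbol x)\|u-P_du\|$ for all $u\in\mathcal V$.*

*Proof.* Taking adjoints gives
$$
1-\mu(\boldsymbol x)^{-2}=\|(I-P_{\boldsymbol x})P_d\|^2=\|P_d(I-P_{\boldsymbol x})\|^2.
$$
The first claim follows because (3) is equivalent to $\|P_de\|^2\le(1-\beta)\|e\|^2$.

The projection onto $\mathcal W:=P_{\boldsymbol x}\mathcal V_d$ agrees with $P_{\boldsymbol x}$ on $\mathcal V_d$, so the same identity holds for it. The error $e=u-P_d^{\boldsymbol x}u$ is orthogonal to $\mathcal W$ by the normal equations. Hence $\|u-P_du\|^2=\|e\|^2-\|P_de\|^2\ge\mu(\boldsymbol x)^{-2}\|e\|^2$. ∎

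**Remark 2.** The squared factor is stated in [16] as $1+\mu^2\tau^2$, with $\tau=\min\{\|I-G^{\boldsymbol x}\|_{\rm Fro}+\|I-G^{\boldsymbol x}\|_2,1\}$. This needs a correction when $\mu$ is close to one.

Take $\mathcal V=\ell^2(\{1,2\})$, $\mathcal V_1=\operatorname{span}\{(\cos\varphi,\sin\varphi)\}$, $\boldsymbol x=\{1\}$ and $u=(0,1)$. The squared error ratio is $1+\mu^2\sin^2\varphi$. For $0<\sin\varphi<1/2$, it exceeds the stated bound $1+4\mu^2\sin^4\varphi$. The proof in [16] assumes that the orthogonal complement of $\mathcal V_d$ in $\mathcal V_d+\mathcal V_{\boldsymbol x}$ lies in $\mathcal V_{\boldsymbol x}$, which fails here. By Lemma 1, the statement holds with $\tau=(1-\mu^{-2})^{1/2}$.

## 4 Controlling the error

Condition (3) asks that an indefinite quadratic form be nonnegative on $\mathcal V_{\boldsymbol x}^\perp$. We make this form definite by adding the squared $L^2(\nu)$ norm:
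$$
\|e\|_{\mathcal H}^2:=\|(I-P_d)e\|^2-\theta^{-1}\|P_de\|^2+\|e\|_{L^2(\nu)}^2.
$$

**Lemma 3.** *Let $\mu(\nu)<\mu_\star$. Then $\|\cdot\|_{\mathcal H}$ is an equivalent Hilbert norm on $\mathcal V$. The kernel $\kappa$ of the resulting RKHS $\mathcal H$ satisfies*
$$
\int\kappa(y,y)\,d\nu(y)=\Phi(\nu,\mu_\star).
$$
*Moreover, $\mu(\boldsymbol x)\le\mu_\star$ if and only if*
$$
\|e\|_{L^2(\nu)}\le\|e\|_{\mathcal H}\qquad\text{for all }e\text{ vanishing on }\boldsymbol x.\tag{4}
$$

*Proof.* We have $\|e\|_{\mathcal H}^2=(Ae,e)$ with $A=I+\Sigma-(1-\beta)^{-1}BB^*$. Put $Q=(I+\Sigma)^{-1}$. Since $(1-\beta)I-B^*QB=G^\nu-\beta I$ is positive definite, the Woodbury identity shows that $A$ is invertible, with
$$
A^{-1}=Q+QB(G^\nu-\beta I)^{-1}B^*Q.
$$
This operator is bounded and dominates $Q$, so the norms are equivalent.

The kernel is $\kappa(x,y)=(A^{-1}k_x,k_y)$. Its diagonal therefore has integral $\operatorname{tr}(A^{-1}\Sigma)=\Phi(\nu,\mu_\star)$. Finally, (4) is a rearrangement of (3). ∎

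## 5 Sampling the points

### 5.1 Drawing the sample

Set $n:=\lceil\Phi(\nu,\mu_\star)\rceil-1$. In this subsection, all inner products and operators refer to $\mathcal H$.

Given $x_1,\dots,x_i$, let $\mathcal H_i$ be the space of functions vanishing at these points, with $\mathcal H_0=\mathcal H$. Let $a_y\in\mathcal H_i$ represent evaluation at $y$, and define on $\mathcal H_i$
$$
T_i:=\frac1{n+1}\int a_y\otimes a_y\,d\nu(y),\qquad
R_i:=(I-(i+1)T_i)^{-1},\qquad
\zeta_i:=\operatorname{tr}(T_iR_i).
$$
The last two quantities are used only when $\operatorname{rank}T_i\ge2$.

> **Algorithm 1: Sampling with an acceptance test**
>
> **Data:** a measure $\nu$ and a threshold $\mu_\star>\mu(\nu)$.
> **Result:** a set $\boldsymbol x$ of at most $n$ points with $\mu(\boldsymbol x)\le\mu_\star$.
>
> For $i=0,\dots,n-1$:
> 1. If $T_i=0$, stop.
> 2. Draw $y\sim\|a_y\|_{\mathcal H}^2\,d\nu(y)$.
> 3. If $\operatorname{rank}T_i\ge2$, repeat step 2 until
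> $$(T_iR_ia_y,R_ia_y)_{\mathcal H}\ge(\zeta_i-1)(R_ia_y,a_y)_{\mathcal H}.\tag{5}$$
> 4. Set $x_{i+1}:=y$.

The unknown function $u$ is evaluated only at the accepted points.

**Lemma 4.** *Almost surely, Algorithm 1 is well defined, terminates and returns a set satisfying (4).*

*Proof.* We prove by induction that
$$
i\|T_i\|<1\qquad\text{and}\qquad\operatorname{tr}\big(T_i(I-iT_i)^{-1}\big)\le1.\tag{6}
$$
For $i=0$, this follows from Lemma 3. For $i=n$, it implies $\|T_n\|\le1/(n+1)$, which is (4).

If $T_i=0$, then (4) already holds. If $T_i$ has rank one, the drawn vector $a_y$ almost surely spans its range, and $T_{i+1}=0$.

Suppose now that $\operatorname{rank}T_i\ge2$. Let $t_j$ be the positive eigenvalues of $T_i$, and put $p_j=t_j/(1-it_j)$. Since $\sum_jp_j\le1$, every $p_j$ is less than one. Thus $(i+1)\|T_i\|<1$, and $R_i$ is bounded and positive definite.

The positive eigenvalues $z_j=t_j/(1-(i+1)t_j)$ of $T_iR_i$ satisfy $1/p_j=1+1/z_j$. By the Cauchy–Schwarz inequality,
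$$
\zeta_i^2\le\Big(\sum_jp_j\Big)\Big(\sum_j\frac{z_j^2}{p_j}\Big)\le\zeta_i+\sum_jz_j^2.
$$
The left side of (5) minus the right side therefore has $\nu$-integral
$$
(n+1)\Big(\sum_jz_j^2-\zeta_i^2+\zeta_i\Big)\ge0.
$$
Hence (5) holds on a subset of $\{y:a_y\ne0\}$ of positive measure, and step 3 terminates almost surely.

Let $a=a_y$ be accepted. Then $T_{i+1}$ is the compression of $T_i$ to $\mathcal H_{i+1}=\mathcal H_i\cap a^\perp$, so $(i+1)\|T_{i+1}\|<1$. The self-adjoint operator
$$
R_i-\frac{R_ia\otimes R_ia}{(R_ia,a)_{\mathcal H}}
$$
annihilates $a$ and inverts $I-(i+1)T_{i+1}$ on $\mathcal H_{i+1}$. Consequently, by (5),
$$
\operatorname{tr}\big(T_{i+1}(I-(i+1)T_{i+1})^{-1}\big)
=\zeta_i-\frac{(T_iR_ia,R_ia)_{\mathcal H}}{(R_ia,a)_{\mathcal H}}\le1.\qquad∎
$$

### 5.2 Theoretical guarantees

**Theorem 5.** *If $\mu(\nu)<\mu_\star$, then Algorithm 1 almost surely returns a set with $|\boldsymbol x|<\Phi(\nu,\mu_\star)$ and $\mu(\boldsymbol x)\le\mu_\star$. In particular,*
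$$
\|u-P_d^{\boldsymbol x}u\|\le\mu_\star\|u-P_du\|\qquad\text{for all }u\in\mathcal V.
$$
*For every $\mu_\star>1$, it holds that $n_\star(\mu_\star)=\inf\{\Phi(\nu,\mu_\star):\mu(\nu)<\mu_\star\}$.*

*Proof.* The first part combines Lemmas 1, 3 and 4. Applying it with a threshold $\mu'\in(\mu(\nu),\mu_\star)$ and letting $\mu'\uparrow\mu_\star$ gives $n_\star(\mu_\star)\le\Phi(\nu,\mu_\star)$.

Conversely, let $\mu(\boldsymbol x)<\mu_\star$. Such a set exists because the functions $k_x$ span a dense subspace. Take $\nu_t=t\sum_{x\in\boldsymbol x}\delta_x$. As $t\to\infty$,
$$
G^{\nu_t}\to G^{\boldsymbol x},\qquad J^{\nu_t}\to0,\qquad N(\nu_t)\to\dim\mathcal V_{\boldsymbol x}.
$$
Hence $\mu(\nu_t)<\mu_\star$ for large $t$, and $\Phi(\nu_t,\mu_\star)\to\dim\mathcal V_{\boldsymbol x}\le|\boldsymbol x|$. ∎

The next corollary replaces the matrices in $\Phi$ by scalars.

**Corollary 6.** *Let $\mu(\nu)<\infty$. Applied to a suitable multiple of $\nu$ and a suitable threshold, Algorithm 1 achieves each of the following.*

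*(i) For every integer $n>N(\nu)+d-1$, at most $n$ points give, for all $u\in\mathcal V$,*
$$
\|u-P_d^{\boldsymbol x}u\|^2\le\Big(1+\frac{\mu(\nu)^2-1}{1-\varepsilon}\Big)\|u-P_du\|^2,
\qquad\varepsilon:=\frac d{n+1-N(\nu)}.
$$

*(ii) Fewer than $(\sqrt d+\sqrt{N(\nu)})^2$ points give $\mu(\boldsymbol x)\le\mu(\nu)$.*

*(iii) Suppose that $\lambda_m\lesssim m^{-2s}$ with $s>1/2$, that $\mathcal V_d\subseteq\Sigma^{1/2}\mathcal V$, and that $\|\Sigma^{-1/2}v\|\le C_d\|v\|$ on $\mathcal V_d$. Then $O(d+(C_d^2/\theta)^{1/(2s)})$ points give $\mu(\boldsymbol x)\le\mu_\star$.*

*Proof.* (i) Put $F=\Sigma(I+\Sigma)^{-1}$ and $G=G^\nu$. Since $BB^*\preceq I$, we have $J^\nu=B^*(F-F^2)B\preceq G-G^2$.

Let $g=\mu(\nu)^{-2}$ and choose $\beta=g-\varepsilon g(1-g)\in(0,g)$. The function $y\mapsto y-\varepsilon y(1-y)$ increases on $[0,1]$, so
$$
G-\beta I\succeq\varepsilon(G-G^2)\succeq\varepsilon J^\nu.
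$$
Thus $\Phi(\nu,\beta^{-1/2})\le N(\nu)+d/\varepsilon=n+1$. Moreover,
$$
\frac1\beta-1=\frac{1-g}{g}\cdot\frac{1+\varepsilon g}{1-\varepsilon+\varepsilon g}\le\frac{\mu(\nu)^2-1}{1-\varepsilon}.
$$

(ii) For $t>1$ and $\lambda\ge0$,
$$
\frac{t\lambda}{1+t\lambda}-\frac\lambda{1+\lambda}\ge\frac{t-1}t\,\frac{t\lambda}{(1+t\lambda)^2}.
$$
Hence $G^{t\nu}-\mu(\nu)^{-2}I\succeq\frac{t-1}tJ^{t\nu}$. This matrix is positive definite because $\Sigma$ is injective on $\mathcal V_d$. It follows that $\Phi(t\nu,\mu(\nu))\le tN(\nu)+td/(t-1)$. Take $t=1+\sqrt{d/N(\nu)}$.

(iii) For $v\in\mathcal V_d$, the Cauchy–Schwarz inequality in the eigenbasis gives
$$
\|v\|^4\le\big(t\Sigma(I+t\Sigma)^{-1}v,v\big)\big(\|v\|^2+t^{-1}\|\Sigma^{-1/2}v\|^2\big).
$$
Thus $\mu(t\nu)^2\le1+C_d^2/t$. Apply (ii) to $t\nu$ with $t=C_d^2/\theta$, and use $N(t\nu)\lesssim t^{1/(2s)}$. ∎

For fixed $\mu_\star$, the counterpart of (iii) in [16] requires order $(dC_d^2)^{1/(2s)}$ points.

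### 5.3 Eigenspaces

**Theorem 7.** *Let $\mathcal V_d$ be spanned by the first $d$ eigenfunctions of $\Sigma$. For every $w>1$, the bound $\mu(\boldsymbol x)\le\mu_\star$ is achieved with*
$$
|\boldsymbol x|<\sum_{m\le d}\frac{w}{w-\lambda_d/\lambda_m}+\sum_{m>d}\frac{w}{w+\theta\lambda_d/\lambda_m}.\tag{7}
$$
*For fixed $\mu_\star$ and $d\to\infty$, the following hold.*

*(i) If $\lambda_m\asymp\alpha^m$ with $\alpha\in(0,1)$, then $d+O(1)$ points suffice.*

*(ii) If $\lambda_m=m^{-2s}$ with $s>1/2$, then $(c(s,\theta)+o(1))d$ points suffice.*

*(iii) For every $c'<c(s,\theta)$ and all large $d$, there is a kernel with $\lambda_m=m^{-2s}$ for which $\mu(\boldsymbol x)>\mu_\star$ whenever $|\boldsymbol x|\le c'd$.*

*Proof.* Use the measure $t\nu$ with $t=w/(\theta\lambda_d)$. Then $\mu(t\nu)^2=1+\theta/w<\mu_\star^2$. The operator $A$ from Lemma 3 is diagonal in the eigenbasis, with entries $t\lambda_m-1/\theta$ for $m\le d$ and $1+t\lambda_m$ for $m>d$. Therefore $\Phi(t\nu,\mu_\star)=\operatorname{tr}(A^{-1}t\Sigma)$ is the right side of (7).

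For $w=2$, that expression is at most
$$
d+\sum_{m\le d}\frac{\lambda_d}{\lambda_m}+\frac2\theta\sum_{m>d}\frac{\lambda_m}{\lambda_d},
$$
which proves (i). For (ii), divide (7) by $d$. For fixed $w$, the two Riemann sums converge to the integrals in (1). Part (iii) is proved in Appendix A. ∎

Our lower bounds use kernels $k=\sum_m\lambda_m\phi_m\otimes\phi_m$ on $\mathbb N$ with the counting measure, where $(\phi_m)$ is an orthonormal basis of $\ell^2(\mathbb N)$. Then $\|e\|^2=\sum_m(e,\phi_m)_{\ell^2}^2/\lambda_m$. To obtain a probability measure, take weights $\nu_i>0$ summing to one and replace $k(i,j)$ by $k(i,j)/\sqrt{\nu_i\nu_j}$. This preserves the spectrum, all matrices $G^{\boldsymbol x}$ and the volume sampling law.

### 5.4 Comparison with volume sampling

Continuous volume sampling draws $n$ points from $\det(k(x_i,x_j))\,d\nu^{\otimes n}$. Subspace-informed volume sampling [16] uses $\det(G^{\boldsymbol x})\,d\rho^{\otimes n}$ for a reference probability measure $\rho$. The following example contains a nearly singular block, a device familiar from lower bounds for column selection [11].

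**Proposition 8.** *Fix $s>1/2$ and $\mu_\star>1$. For all large $d$, there is a kernel with $\lambda_m=m^{-2s}$ whose leading eigenspace admits $d+1$ points with $\mu=1$, while for all $n$*
$$
\mathbb P[\mu(\boldsymbol x)\le\mu_\star]\le
\begin{cases}
Cn\,d^{-1-1/(2s)}&\text{for continuous volume sampling},\\
Ce^{n/d}/d&\text{for subspace-informed volume sampling with any }\rho.
\end{cases}
$$
*The constant $C$ depends only on $s$ and $\mu_\star$.*

*Proof.* Let $\ell$ be the largest integer with $\frac d2(\frac d{4\ell})^{2s}>\theta$. Then $\ell\asymp d^{1+1/(2s)}$, so $\ell>d$ for large $d$. On $Y=\{1,\dots,d+1\}$, define
$$
\phi_m(i)=\sqrt{\tfrac2{d+1}}\cos\frac{\pi m(i-1/2)}{d+1}\quad(m\le d),\qquad
\phi_\ell(i)=\frac1{\sqrt{d+1}},
$$
and extend these functions by zero. The remaining eigenfunctions are the indicators of the points outside $Y$. Then $\mu(Y)=1$.

For $i\in Y$, we have $\sum_{m\le d}\phi_m(i)^2=d/(d+1)$, and the indices $m\le d/4$ contribute at most half of this. The indicator $e_i$ of $i$ therefore satisfies
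$$
\theta<\frac d2\Big(\frac d{4\ell}\Big)^{2s}\le
\frac{\|P_de_i\|^2}{\|(I-P_d)e_i\|^2}
\le d\Big(\frac d\ell\Big)^{2s}\lesssim1.\tag{8}
$$
By Lemma 1, $\mu(\boldsymbol x)\le\mu_\star$ holds exactly on the event $E=\{Y\subseteq\boldsymbol x\}$.

By the Cauchy–Binet formula, volume sampling can be performed in two stages. First draw an $n$-set $U$ of indices with weight $\prod_{m\in U}\lambda_m$. Then draw $\boldsymbol x$ with weight $\det(\phi_m(x_j))_{m\in U,j}^2$. The event $E$ requires $\ell\in U$. The probabilities $\mathbb P[m\in U]$ decrease in $m$ and sum to $n$, so $\mathbb P[E]\le n/\ell$.

For the second law, let $E_i$ be the event that $i$ is the only point of $Y$ missed. On $E_i$, the matrix $I-G^{\boldsymbol x}$ has rank one. By (8),
$$
\det G^{\boldsymbol x}=\|(I-P_d)e_i\|^2/\|e_i\|^2\gtrsim1.
$$
On $E$, the determinant is one, and we may assume $\rho^{\otimes n}(E)>0$.

An independent sample conditioned to avoid $i$ is obtained by redrawing every entry equal to $i$ until it differs from $i$. This loses none of the other points. Hence $\rho^{\otimes n}(E_i)\ge(1-\rho(\{i\}))^n\rho^{\otimes n}(E)$. By convexity,
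$$
\sum_{i\in Y}(1-\rho(\{i\}))^n\ge(d+1)\big(1-\tfrac1{d+1}\big)^n\ge de^{-n/d}.
$$
The normalising constant is thus at least a constant times $de^{-n/d}\rho^{\otimes n}(E)$, which proves the claim. ∎

## 6 Subsampling

Let $\mathcal D$ be a finite candidate set with $\mu(\mathcal D)<\infty$ and $k(y,y)>0$ on $\mathcal D$. The greedy guarantee in [16] concerns a trace surrogate. Theorem 5 permits a comparison of $\mu$ itself.

Fix a budget $M\ge d$, and minimise $\mu(\nu)$ over all measures on $\mathcal D$ with $\operatorname{tr}\Sigma\le M$. This is a semidefinite program on $\mathcal V_d+\mathcal V_{\mathcal D}$, because $\Sigma$ is linear in $\nu$ and
$$
G^\nu\succeq\beta I\iff
\begin{pmatrix}I+\Sigma&B\\B^*&(1-\beta)I\end{pmatrix}\succeq0.
$$
For $\boldsymbol y\subseteq\mathcal D$, let $\sigma(\boldsymbol y)$ be the smallest eigenvalue of the Gram matrix of the vectors $k_y/\|k_y\|$, $y\in\boldsymbol y$.

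**Corollary 9.** *Applying Corollary 6(ii) to the minimiser gives $\boldsymbol x\subseteq\mathcal D$ with $|\boldsymbol x|<4M$ and*
$$
\mu(\boldsymbol x)^2\le\Big(1+\frac{|\boldsymbol y|}{M\sigma(\boldsymbol y)}\Big)\mu(\boldsymbol y)^2
\qquad\text{for every }\boldsymbol y\subseteq\mathcal D\text{ with }\sigma(\boldsymbol y)>0.
$$

*Proof.* The size bound follows from $N(\nu)\le\operatorname{tr}\Sigma\le M$. The measure $\nu'=\frac M{|\boldsymbol y|}\sum_{y\in\boldsymbol y}\delta_y/k(y,y)$ is feasible. Its operator has range $\mathcal V_{\boldsymbol y}$, and its positive eigenvalues are at least $t=M\sigma(\boldsymbol y)/|\boldsymbol y|$. Thus $G^{\nu'}\succeq\frac t{1+t}G^{\boldsymbol y}$, and $\mu(\boldsymbol x)\le\mu(\nu)\le\mu(\nu')$ gives the claim. ∎

## 7 Polynomial subspaces of $H^r([-1,1]^D)$

Let $\mathcal X=[-1,1]^D$, let $r>D/2$ be an integer, and let $\|v\|^2=\sum_{|\alpha|\le r}\|\partial^\alpha v\|_{L^2}^2$. Let $\mathcal V_d$ consist of the polynomials of total degree at most $p$, so that $d\asymp p^D$. Constants may depend on $D$, $r$ and $\mu_\star$, and $p$ is large.

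Christoffel sampling draws independent points with density $\mathfrak K/d$, where $\mathfrak K(\xi)=\sup_{v\in\mathcal V_d}v(\xi)^2/\|v\|_{L^2}^2$. It is asked in [16] why $d\log d$ such points appear to suffice, and whether this depends on the chosen examples. The second part of the next theorem answers both questions for this family.

**Theorem 10.** *The minimal sample size satisfies (2). Moreover, $n$ Christoffel points satisfy*
$$
\begin{aligned}
\mathbb P[\mu(\boldsymbol x)\le\mu_\star]&\ge1-Cd\,e^{-cn/d}&&\text{if }D=1,\\
\mathbb P[\mu(\boldsymbol x)\le\mu_\star]&\le Cn\,d^{-2+1/D}&&\text{if }D\ge2.
\end{aligned}
$$

The proof rests on two lemmas, established in Appendix B. They involve the local resolution
$$
\Delta(t):=p^{-1}(1-|t|+p^{-2})^{1/2},\qquad t\in[-1,1].
$$
We use three classical facts about univariate polynomials $f$ of degree at most $p$.

- **Bernstein–Markov inequality** [13, 17]: $\|\Delta f'\|_{L^2}\lesssim\|f\|_{L^2}$.
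- **Christoffel estimate** [19]: $\sup_ff(t)^2/\|f\|_{L^2}^2\asymp1/\Delta(t)$.
- **Dzyadyk's inequality** [14]: if $a\in\mathbb R$ and $|f|\le\Delta^a$ on $[-1,1]$, then $|f^{(j)}|\le C(a,j)\Delta^{a-j}$.

**Lemma 11.** *Let $h(\xi)=\min_i\Delta(\xi_i)$. There is a partition of $\mathcal X$ into cubes, each with side length comparable to the values of $h$ on it, such that $\mu(\boldsymbol x)<\mu_\star$ whenever $\boldsymbol x$ meets every cube.*

**Lemma 12.** *Fix $a\in\mathbb R$. If $\deg f\le p$ and $|f|\le\Delta^a$, then $v(\xi)=f(\xi_1)$ satisfies, for every finite $\boldsymbol x$,*
$$
\|P_{\boldsymbol x}v\|^2\lesssim\sum_{\xi\in\boldsymbol x}\Delta(\xi_1)^{2a-2r+D}.
$$

*Proof of Theorem 10.*

**Upper bounds.** The number of cubes in Lemma 11 is at most a constant times
$$
\int_{\mathcal X}h^{-D}\lesssim p^D\int_0^1(t+p^{-2})^{-D/2}dt.
$$
This has order $p$ for $D=1$, $p^2\log p$ for $D=2$ and $p^{2D-2}$ for $D\ge3$.

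**Lower bounds for $D\ne2$.** For $D=1$, use $n_\star\ge d$. In general, let $f=T_p'/p^2$, where $T_p$ is the Chebyshev polynomial. Then
$$
|f(t)|\le\min\{1,(p\sqrt{1-t^2})^{-1}\}\le\sqrt2\,p^{-2}\Delta(t)^{-1}.
$$
The identity $T_p^{(j)}(1)=\prod_{i=0}^{j-1}\frac{p^2-i^2}{2i+1}$ gives $f^{(r)}(1)\asymp p^{2r}$. By the Christoffel estimate at $t=1$, the function $v(\xi)=f(\xi_1)$ has $\|v\|^2\gtrsim p^{4r-2}$.

Apply Lemma 12 with $a=-1$. Since $\Delta^{D-2r}\le p^{4r-2D}$, we obtain
$$
\mu(\boldsymbol x)^{-2}\le\frac{\|P_{\boldsymbol x}v\|^2}{\|v\|^2}
\lesssim p^{2-2D}\sum_{\xi\in\boldsymbol x}\frac1{1+p^2(1-|\xi_1|)}.\tag{9}
$$
In particular, $n_\star\gtrsim p^{2D-2}$.

**Lower bound for $D=2$.** Put $q=p-r$ and
$$
f(\cos\vartheta)=(p^{-1}\sin\vartheta)^{r-1}\cos\big(q\vartheta-(r-1)\pi/2\big).
$$
The right side is an even trigonometric polynomial of degree less than $p$, so $f$ is an algebraic polynomial of degree less than $p$. Since $|f|\lesssim\Delta^{r-1}$, Lemma 12 gives $\|P_{\boldsymbol x}v\|^2\lesssim|\boldsymbol x|$ for $v(\xi)=f(\xi_1)$.

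For $1\le j\le q/(2r)-1$, let $I_j$ be the image of $[jr\pi/q,(j+1)r\pi/q]$ under the cosine. Then $|I_j|\asymp j/p^2$ and $\max_{I_j}|f|\gtrsim(j/p^2)^{r-1}$, and $f$ has at least $r$ zeros in $I_j$. By Rolle's theorem, each derivative of order below $r$ vanishes somewhere in $I_j$. Repeated integration yields
$$
\max_{I_j}|f|\le|I_j|^{r-1/2}\|f^{(r)}\|_{L^2(I_j)}.
$$
Thus $\|f^{(r)}\|_{L^2(I_j)}^2\gtrsim p^2/j$. Summing over $j$ gives $\|v\|^2\gtrsim p^2\log p$, and hence $n_\star\gtrsim p^2\log p$.

**Christoffel sampling.** For $D=1$, the density is comparable to $1/(p\Delta)$. Each of the $O(p)$ intervals in Lemma 11 has probability at least $c/p$, and a union bound applies.

For $D\ge2$, the function $\mathfrak K$ is bounded by the product of its univariate counterparts. The density of $\xi_1$ is therefore at most $C/(p\Delta)$. Each summand in (9) has expectation at most
$$
Cp\int_0^1(1+p^2t)^{-3/2}dt\lesssim1/p.
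$$
Hence $\mathbb E[\mu(\boldsymbol x)^{-2}]\lesssim np^{1-2D}$, and Markov's inequality completes the proof. ∎

## 8 Discussion

**Theory.** The formula for $n_\star$ is exact, but it does not provide an efficient way to find the best measure. Every admissible measure gives a valid bound, and Theorem 7 shows that a one-parameter search can already be optimal in the worst case.

The kernels in Theorem 7(iii) and Proposition 8 depend on $d$. They limit what can be deduced from the spectrum, while a particular kernel may need fewer points. Proposition 8 concerns the exact subspace-informed law and does not determine the behaviour of the heuristic sampler in the experiments of [16].

**Application.** Algorithm 1 requires access to $\Sigma$. For a finitely supported measure, it reduces to matrix computations, and an acceptable point can be found by testing all candidates. For continuous measures, we have not bounded the number of rejected proposals. We have not studied noisy evaluations or rounding errors.

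## A Proof of Theorem 7(iii)

We use two known facts about a Haar-distributed matrix $U\in SO(M)$.

**Free compression** [10, 20, 4]. Let $A_M$ be uniformly bounded symmetric $M\times M$ matrices whose empirical spectral measures converge to $\pi_0$, and let $n/M\to a\in(0,1)$. Give mass $1/M$ to each eigenvalue of a fixed principal submatrix of $UA_MU^\top$ of order $M-n$. These measures converge weakly in probability to a measure $\pi$ of mass $1-a$. The transforms $g(z)=\int(y-z)^{-1}d\pi(y)$ and $g_0(z)=\int(y-z)^{-1}d\pi_0(y)$ satisfy
$$
g(z)=g_0\big(z-a/g(z)\big),\qquad\operatorname{Im}z>0.\tag{10}
$$

**Concentration** [18]. If $F$ is $\Lambda$-Lipschitz in the Frobenius norm and $M\ge3$, then $\mathbb P[F(U)\le\mathbb EF(U)-t]\le\exp(-c_0Mt^2/\Lambda^2)$ with an absolute constant $c_0>0$.

*Step 1: truncation.* We may assume $c'>0$. Let $c_L$ be the infimum in (1) with the second integral restricted to $[1,L]$. Then $c_L\to c(s,\theta)$ as $L\to\infty$. Indeed, for sufficiently large $W$ and $L$, the truncated second integral exceeds $c(s,\theta)$ for all $w\ge W$. On $1<w\le W$, the omitted tail tends to zero uniformly.

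Fix an integer $L\ge2$ with $c_L>c'$. Letting $w\to\infty$ shows that $c_L\le L$. Put $M=Ld$, $n=\lfloor c'd\rfloor$ and $a=c'/L\in(0,1)$.

*Step 2: the kernel.* Let $\phi_1,\dots,\phi_M$ be the columns of $U$, extended by zero, and let $\phi_m$ be the indicator of $m$ for $m>M$. Define
$$
\psi(y)=\begin{cases}-y^{2s},&y\le1,\\ \theta y^{2s},&y>1,\end{cases}
\qquad A_M=\operatorname{diag}\big(\psi(m/d)\big)_{m\le M}.
$$
For $e$ supported in $\{1,\dots,M\}$,
$$
\theta\|(I-P_d)e\|^2-\|P_de\|^2=d^{2s}\,e^\top UA_MU^\top e.
$$
By Lemma 1, it suffices to find $U$ such that no principal submatrix of $UA_MU^\top$ of order $M-n$ is positive semidefinite.

*Step 3: the limit measure charges $(-\infty,0)$.* Here $g_0(z)=L^{-1}\int_0^L(\psi(y)-z)^{-1}dy$. Thus $w\,g_0(-w)\ge c_L/L$ for $w>1$, and $g_0(-w)\to\infty$ as $w\downarrow1$.

Suppose that $\pi$ is supported in $[0,\infty)$. For real $z<0$, the value $g(z)$ is then finite and positive. The function $w(z)=a/g(z)-z$ is continuous and tends to infinity as $z\to-\infty$. Wherever $w(z)>1$, equation (10) extends by continuity to $g(z)=g_0(-w(z))$. Since $g_0(-w)$ blows up at $w=1$, it follows that $w(z)>1$ for all $z<0$.

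For $-1<z<0$ and $w=w(z)$, we obtain
$$
a=(w+z)g_0(-w)\ge(1+z)\,w\,g_0(-w)\ge(1+z)c_L/L.
$$
Letting $z\uparrow0$ contradicts $c'<c_L$.

*Step 4: all submatrices at once.* For an index set $S$ of size $M-n$, let $F_S(U)$ be the Frobenius distance of $(UA_MU^\top)_{S,S}$ from the positive semidefinite cone. This function is $2\|A_M\|$-Lipschitz, and its distribution does not depend on $S$.

Its square is the sum of the squared negative eigenvalues, so Step 3 gives $\mathbb EF_S\gtrsim\sqrt M$. By concentration, $\mathbb P[F_S=0]\le e^{-c_1M^2}$ for some $c_1>0$ and all large $M$. There are at most $2^M$ sets $S$, so some $U$ has $F_S(U)>0$ for all of them. ∎

## B Proofs of Lemmas 11 and 12

Throughout, note that $\Delta$ is $\frac12$-Lipschitz and that $p^{-2}\le\Delta\le1$ for $p\ge2$.

*Proof of Lemma 11.* Fix $\delta\in(0,1)$. There is an integer $K=K(\delta)$ with the following property. If $e\in H^r([0,1]^D)$ has a zero in each of the $K^D$ congruent subcubes, then
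$$
\Big|\int_{[0,1]^D}\partial^\alpha e\Big|\le\delta\,|e|_{H^r}\qquad\text{for all }|\alpha|\le r.\tag{11}
$$
Otherwise, choose counterexamples $e_K$ of unit $H^r$ norm. By the compact embedding into the continuous functions, every weak limit point is zero. Thus the integrals tend to zero, while Rellich's theorem gives $|e_K|_{H^r}\to1$. This is a contradiction.

Partition $\mathcal X$ into the maximal dyadic subcubes $Q$ whose side length satisfies $\ell_Q\le\delta\min_Qh$. The parent of $Q$ violates this condition, so $2\ell_Q>\delta(\max_Qh-\ell_Q)$. Hence $\ell_Q\ge\frac\delta3\max_Qh$. Split each $Q$ into $K^D$ congruent cubes, and suppose that $\boldsymbol x$ meets all of them.

Let $\Pi$ be the $L^2$ projection onto the functions that are constant on each $Q$. Take $v\in\mathcal V_d$ and $e=v-P_{\boldsymbol x}v$. For $|\alpha|\le r$, rescaling (11) and using $\ell_Q\le1$ gives
$$
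\|\Pi\partial^\alpha e\|_{L^2}\le\delta\|e\|.
$$
The Poincaré inequality on each $Q$, followed by the Bernstein–Markov inequality in each variable, gives
$$
\|(I-\Pi)\partial^\alpha v\|_{L^2}\le\delta\|h\nabla\partial^\alpha v\|_{L^2}\le C\delta\|v\|.
$$
Therefore
$$
\|e\|^2=(v,e)=\sum_{|\alpha|\le r}\Big[((I-\Pi)\partial^\alpha v,\partial^\alpha e)_{L^2}+(\partial^\alpha v,\Pi\partial^\alpha e)_{L^2}\Big]\le C'\delta\|v\|\|e\|,
$$
where $C'$ depends only on $D$ and $r$. Thus $\mu(\boldsymbol x)^{-2}\ge1-(C'\delta)^2$, and it remains to choose $\delta$ small. ∎

*Proof of Lemma 12.* Put $h_1(\xi)=\Delta(\xi_1)$. Choose a maximal subset $Y\subseteq\boldsymbol x$ for which the balls $B(y,h_1(y)/8)$ are disjoint. By maximality and the Lipschitz bound, the balls $B(y,h_1(y)/2)$ cover $\boldsymbol x$.

On $\mathcal X\cap B(y,h_1(y))$, the ratio $h_1/h_1(y)$ lies in $[\frac12,\frac32]$. A volume comparison therefore shows that these larger balls have bounded overlap in $\mathcal X$.

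Take a smooth function $0\le\varphi\le1$ supported in the unit ball and equal to one on $B(0,1/2)$. Define
$$
\chi(\xi)=1-\prod_{y\in Y}\Big(1-\varphi\Big(\frac{\xi-y}{h_1(y)}\Big)\Big).
$$
Then $\chi=1$ on $\boldsymbol x$, and $\chi$ vanishes outside the larger balls. Bounded overlap gives $|\partial^\alpha\chi|\lesssim h_1^{-|\alpha|}$ on $\mathcal X$.

By Dzyadyk's inequality and the product rule, $|\partial^\alpha(\chi v)|\lesssim h_1^{a-r}$ for $|\alpha|\le r$. Since $\chi v$ agrees with $v$ on $\boldsymbol x$,
$$
\|P_{\boldsymbol x}v\|^2\le\|\chi v\|^2\lesssim\sum_{y\in Y}h_1(y)^{2a-2r+D}.\qquad∎
$$
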